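\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\allowdisplaybreaks
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\X{\mathcal{X}}
\def\HK{\mathcal{H}_K}
\def\cN{\mathcal{N}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cV{\mathcal{V}}
\def\cP{\mathcal{P}}
\def\Tr{\operatorname{Tr}}
\def\one{\mathbf{1}}
\def\gl{\lambda}
\def\gk{\kappa}
\def\gga{\gamma}
\def\go{\omega}

\begin{document}
\title{The Optimal Buffer Size for\\ Online Pairwise Learning with Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The algorithm OPERA of Ying and Zhou learns a function of two inputs by pairing each new example with the earlier ones. Its rates have been measured against those of ordinary regression from $T$ independent observations. We show that it can be polynomially faster than that benchmark, and we determine how many past examples it must keep in order to be so. For every Mercer kernel and every buffer size $B$, the squared error of the last iterate is bounded by an approximation error plus, essentially, $\cN_1/T+\cN_2/(BT)$. Here $\cN_2$ is the usual effective dimension, and $\cN_1$ is a marginal effective dimension in which an operator norm replaces the trace. For targets of Sobolev smoothness $r>d/2$ on $[0,1]^d\times[0,1]^d$, this gives the rate
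\[
T^{-\frac{2r}{2r+d}}+(BT)^{-\frac{2r}{2r+2d}}
\]
without logarithmic factors. No procedure that examines $BT$ pairs of $T$ examples does better, even if it chooses the pairs adaptively. Thus a buffer of order $T^{d/(2r+d)}$ is necessary and sufficient to reduce the dimension of the problem from $2d$ to $d$. OPERA with small step sizes needs this buffer even when the responses are differences of labels, although the additional pairs then carry no information. The proofs rest on a dyadic factorization of the gradient descent propagator, which controls the dependence between the iterates and the buffer along the whole trajectory.
\end{abstract}

\section{Introduction}

Let $\X\subset\R^d$ be compact, and let $z_t=(x_t,y_t)$, $t=1,\dots,T$, be independent examples from a distribution $\rho$ on $\X\times\mathcal Y$ with marginal $\rho_\X$. In ranking, similarity learning and link prediction, the quantity to be predicted belongs to a pair of examples. We write the response of the pair $(t,j)$, $j<t$, as
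\begin{equation}\label{eq:model}
Y_{tj}=F(z_t,z_j,u_{tj}),\qquad |F|\le M,
\end{equation}
where $F$ is measurable and the $u_{tj}$ are uniform on $[0,1]$, independent of each other and of the examples. The choice $F=y-y'$ gives least-square ranking, $F=\operatorname{sign}(y-y')$ gives preference learning, and $F=\one\{y=y'\}$ gives similarity learning. The variables $u_{tj}$ allow for noisy comparisons. The target is the pairwise regression function
\[
f^*(x,x')=\E[Y_{21}\mid x_2=x,\ x_1=x'],
\]
and the error is measured in the norm $\|\cdot\|_\rho$ of $L^2_\rho=L^2(\X^2,\rho_\X\otimes\rho_\X)$. The hypothesis space is the reproducing kernel Hilbert space $\HK$ of a Mercer kernel $K$ on $\X^2$.

For $F=y-y'$, Ying and Zhou \cite{YZ} introduced OPERA, an unconstrained online gradient method that pairs $z_t$ with all of $z_1,\dots,z_{t-1}$. They proved its convergence and closed with questions about its rate and its memory. Their rate was slower than that of pointwise online learning, and their algorithm stores the entire sample. Later work has treated these questions separately. One line brings the rates closer to the pointwise ones \cite{ChenLei,GYZ,WangHu}. Another shows that a single stored example suffices for the worst-case rate of convex optimization \cite{Yang}. Together they suggest that pairwise learning is at best as fast as learning from $T$ independent pairs, and that a large buffer is of no use.

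In this paper we show that, for nonparametric problems, both impressions are wrong and the two questions have a common answer. The error of OPERA with a buffer of size $B$ has two stochastic parts. The first decreases with the number $T$ of examples, and depends only on the restrictions of hypotheses to the slices $\{x\}\times\X$ and $\X\times\{x\}$. The second depends on the full capacity of $\HK$, but decreases with the number $BT$ of pairs. We prove this for every kernel, and we prove matching minimax lower bounds for both parts. The optimal buffer size is the one that balances them.

Section 2 states the results and specializes them to particular kernels, and Section 3 compares them with earlier work. Section 4 develops the error decomposition and the estimates that are used in Section 5 to prove the theorems. Section 6 lists open questions. Two technical lemmas are proved in the Appendix.

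\section{Main Results}

We study OPERA with a first-in first-out buffer, the policy considered in \cite{Kar,Wang}. Throughout, $T\ge3$ and $1\le B\le T-1$. We put $K_{(x,x')}=K((x,x'),\cdot)$, $K_{tj}=K_{(x_t,x_j)}$ and $\gk=\sup_{x,x'}\|K_{(x,x')}\|_K>0$.

\begin{definition}
Let $b_t=\min\{B,t-1\}$ and $\cB_t=\{t-b_t,\dots,t-1\}$. Given deterministic step sizes $\gga_t\ge0$, OPERA with buffer size $B$ is defined by $f_2=0$ and
\begin{equation}\label{eq:alg}
f_{t+1}=f_t-\frac{\gga_t}{b_t}\sum_{j\in\cB_t}\bigl(f_t(x_t,x_j)-Y_{tj}\bigr)K_{tj},\qquad 2\le t\le T.
\end{equation}
\end{definition}

The algorithm of \cite{YZ} is the case $B=T-1$, $F=y-y'$. The parameter $B$ counts the examples kept for pairing, and hence the pairs processed at each step. It does not count the storage of $f_t$ itself.

Write $f\otimes g$ for the operator $\langle\cdot,g\rangle f$. Define positive operators on $\HK$ by
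\[
L_x=\frac12\int_\X\bigl(K_{(x,x')}\otimes K_{(x,x')}+K_{(x',x)}\otimes K_{(x',x)}\bigr)\,d\rho_\X(x'),
\qquad L=\int_\X L_x\,d\rho_\X(x).
\]
If $S:\HK\to L^2_\rho$ is the inclusion, then $L=S^*S$, and $L_K=SS^*$ is the integral operator of $K$.

\begin{definition}
For $\gl>0$, the marginal effective dimension and the effective dimension are, respectively,
\begin{align*}
\cN_1(\gl)&=\int_\X\bigl\|(L+\gl)^{-1/2}L_x(L+\gl)^{-1/2}\bigr\|\,d\rho_\X(x),\\
\cN_2(\gl)&=\int_\X\Tr\bigl[(L+\gl)^{-1/2}L_x(L+\gl)^{-1/2}\bigr]\,d\rho_\X(x)=\Tr\bigl[L(L+\gl)^{-1}\bigr].
\end{align*}
\end{definition}

The second quantity is standard \cite{CDV}. The first can also be written as
\begin{equation}\label{eq:slice}
\cN_1(\gl)=\int_\X\ \sup_{0\ne f\in\HK}\frac{\frac12\int_\X\bigl(f(x,x')^2+f(x',x)^2\bigr)d\rho_\X(x')}{\|f\|_\rho^2+\gl\|f\|_K^2}\,d\rho_\X(x).
\end{equation}
We have $\cN_1(\gl)\le\cN_2(\gl)\le\gk^2/\gl$. Each $\cN_i(\gl)$ is nonincreasing and each $\gl\cN_i(\gl)$ is nondecreasing. Our bounds involve the smoothed dimensions and the approximation error
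\[
\overline\cN_i(\gl)=\int_0^\infty(2+k)^2\cN_i(\gl e^k)\,dk,
\qquad
\cA(\gl)=\inf_{f\in\HK}\bigl\{\|f-f^*\|_\rho^2+\gl\|f\|_K^2\bigr\}.
\]
A bound $\cN_i(\gl)=O(\gl^{-\alpha})$ with $\alpha>0$ carries over to $\overline\cN_i$.

We use one family of step sizes for all kernels and all buffers:
\begin{equation}\label{eq:steps}
\gga_t=\tau\Bigl(\frac{t-2}{T-1}\Bigr)-\tau\Bigl(\frac{t-1}{T-1}\Bigr),
\qquad
\tau(v)=\frac1\gl\exp\Bigl(-\frac{v^2}{1-v}\Bigr),\quad \tau(1)=0.
\end{equation}
These steps start small, grow, and decay again. Their sum is $1/\gl$.

\begin{theorem}\label{thm:general}
There is an absolute constant $C$ with the following property. Let $\gl\ge C\gk^2(\log T)^8/T$, let $f_{T+1}$ be given by \eqref{eq:alg} and \eqref{eq:steps}, and put
\[
\mathcal W=\frac{\overline\cN_1(\gl)}{T}+\frac{\overline\cN_2(\gl)}{BT}+\frac1{T^2}.
\]
Then
\begin{equation}\label{eq:main1}
\E\|f_{T+1}-f^*\|_\rho^2\le C\bigl(\cA(\gl)+M^2\mathcal W\bigr).
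\end{equation}
If $f^*\in\HK$, then also
\begin{equation}\label{eq:main2}
\E\|f_{T+1}-f^*\|_\rho^2\le C\bigl(\|e^{-L_K/\gl}f^*\|_\rho^2+(M^2+\gk^2\|f^*\|_K^2)\mathcal W\bigr).
\end{equation}
\end{theorem}

The bound improves with the buffer until $B$ reaches $\overline\cN_2(\gl)/\overline\cN_1(\gl)$. To obtain explicit rates, suppose that for some $0<\alpha_1\le\alpha_2\le1$ and $\beta>0$,
\begin{gather}
\cN_i(\gl)\le c_K\gl^{-\alpha_i}\quad\text{for all }\gl>0\text{ and }i=1,2,\label{eq:cap}\\
f^*=L_K^\beta g\quad\text{for some $g$ with }\|g\|_\rho\le1.\label{eq:source}
\end{gather}
We compare OPERA with a much larger class of methods. A \emph{$(T,n)$-procedure} is given $\rho_\X$ and all of $z_1,\dots,z_T$, but not $F$. It requests at most $n$ of the responses $Y_{tj}$, choosing each pair, possibly at random, on the basis of everything it has seen. It then returns an arbitrary $\hat f\in L^2_\rho$. An online method that pairs each example with at most $B$ stored ones is a $(T,BT)$-procedure, whatever its update rule and buffer policy.

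\begin{theorem}\label{thm:rates}
(a) Assume \eqref{eq:cap}, \eqref{eq:source} and $2\beta+\alpha_1>1$. Take
$\gl=\max\{T^{-1/(2\beta+\alpha_1)},(BT)^{-1/(2\beta+\alpha_2)}\}$ in \eqref{eq:steps}. Then, for $T\ge T_0$ and every $B$,
\[
\E\|f_{T+1}-f^*\|_\rho^2\le C\Bigl(T^{-\frac{2\beta}{2\beta+\alpha_1}}+(BT)^{-\frac{2\beta}{2\beta+\alpha_2}}\Bigr),
\]
where $C$ and $T_0$ depend only on $\alpha_1,\alpha_2,\beta,c_K,\gk$ and $M$.

(b) Let $0<\alpha_1\le\alpha_2<1$ and $\beta>0$, and let $\rho_\X$ be uniform on $[0,1]$. There are a Mercer kernel satisfying \eqref{eq:cap} and a constant $c>0$ such that, for all $T$ and $B$, every $(T,BT)$-procedure satisfies
\[
\sup\E\|\hat f-f^*\|_\rho^2\ge c\Bigl(T^{-\frac{2\beta}{2\beta+\alpha_1}}+(BT)^{-\frac{2\beta}{2\beta+\alpha_2}}\Bigr).
\]
The supremum is over the models \eqref{eq:model} with this marginal and $M=2$ that satisfy \eqref{eq:source}.
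\end{theorem}

The optimal rate for $T$ independent pairs is $T^{-2\beta/(2\beta+\alpha_2)}$ \cite{CDV}. OPERA attains it with $B=1$. When $\alpha_1<\alpha_2$, larger buffers give polynomially better rates, up to the critical size $B=T^{(\alpha_2-\alpha_1)/(2\beta+\alpha_1)}$. We show next that a gap between the two exponents occurs for standard kernels.

\subsection{Examples with Sobolev and other pairwise kernels}

Let $\X=[0,1]^d$ with the uniform distribution. Suppose that $\HK$ is the Sobolev space $H^s(\X^2)$, $s>d$, with an equivalent norm. Mat\'ern kernels on $\X^2\subset\R^{2d}$ are of this type. They treat a pair as an arbitrary point of $\R^{2d}$.

\begin{proposition}\label{prop:sob}
Condition \eqref{eq:cap} holds with $\alpha_1=d/(2s)$ and $\alpha_2=d/s$. Moreover, $\cA(\gl)\le C\gl^{r/s}\|f^*\|_{H^r}^2$ for $0<r\le s$ and $0<\gl\le1$.
\end{proposition}

Let $\cP_r$ be the set of models \eqref{eq:model} with uniform $\rho_\X$, $M=2$ and $\|f^*\|_{H^r(\X^2)}\le1$. No symmetry or additive structure is imposed on $f^*$. Put
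\[
\varepsilon_{T,B}=\max\Bigl\{T^{-\frac{2r}{2r+d}},\ (BT)^{-\frac{2r}{2r+2d}}\Bigr\}.
\]
In the next two theorems, the positive constants $c,C,T_0$ depend only on $r$, $d$ and $K$.

\begin{theorem}\label{thm:sob}
Let $s-d/2<r\le s$, and take $\gl=\varepsilon_{T,B}^{s/r}$ in \eqref{eq:steps}. For $T\ge T_0$ and every $B$,
\[
c\,\varepsilon_{T,B}\le\inf_{\hat f}\sup_{\cP_r}\E\|\hat f-f^*\|_\rho^2
\le\sup_{\cP_r}\E\|f_{T+1}-f^*\|_\rho^2\le C\varepsilon_{T,B},
\]
where the infimum is over all $(T,BT)$-procedures. The first inequality holds for every $r>0$.
\end{theorem}

Every $r>d/2$ is covered by some $s>d$. A function of $2d$ variables is therefore learned online at the $d$-dimensional rate $T^{-2r/(2r+d)}$, and this is possible if and only if
\[
B\gtrsim T^{d/(2r+d)}.
\]
The upper bound remains true, with the same proof, when $\rho_\X$ has a density bounded above and away from zero.

The lower bound in terms of $BT$ uses responses with their own noise $u_{tj}$. The setting of \cite{YZ} is different, since the responses $y_t-y_{t-1}$ seen with $B=1$ determine all the others. One might expect the buffer to be superfluous there, but it is not. Let $\cP_r^0\subset\cP_r$ consist of the models with $F=y-y'$ and $|y|\le1$.

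\begin{theorem}\label{thm:nec}
Let $r>0$ and $T\ge T_0$. For every $B$ and every sequence of step sizes with $0\le\gga_t\le c(\log T)^{-8}$, algorithm \eqref{eq:alg} satisfies
\[
\sup_{\cP_r^0}\E\|f_{T+1}-f^*\|_\rho^2\ge c\,\varepsilon_{T,B}.
\]
\end{theorem}

Two other families of kernels show the range of Theorem \ref{thm:general}. The first is the difference kernel of \cite{YZ}, induced by a kernel $G$ on $\X$ through the map $Jg(x,x')=g(x)-g(x')$. Here $L_K=JL_GJ^*$, $\|Jg\|_\rho^2\le2\|g\|^2_{L^2(\rho_\X)}$ and $\|Jg\|_K\le\|g\|_G$. For $F=y-y'$, it follows that $\cN_2(\gl)$ and $\cA(\gl)/2$ are at most the corresponding quantities of pointwise regression with $G$ at $\gl/2$. So \eqref{eq:main1} gives the pointwise bound already for $B=1$, whether or not $\mathcal H_G$ contains the constants.

The second is $K((x,x'),(\hat x,\hat x'))=G(x-x',\hat x-\hat x')$, with $G$ periodic and $\rho_\X$ uniform. Then $L_x=L$ for every $x$, so $\cN_1\le1$. With $B=T-1$ and the smallest admissible $\gl$, every $f^*\in\HK$ is learned at the nearly parametric rate $O((\log T)^8/T)$, however large $\HK$ is.

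\section{Related Work and Discussion}

We begin with online pairwise learning. Under \eqref{eq:source}, the squared error in \cite{YZ} is of order $T^{-\min\{\beta/(\beta+1),1/3\}}$ up to logarithms. Refined bounds and regularized variants appear in \cite{Boissier,ChenLei,GYZ,WangHu}. To our knowledge, no earlier bound for an online pairwise kernel method improves on the optimal rate for $T$ independent pairs. For a concrete comparison, take $r=s$ in Theorem \ref{thm:sob}, so that $\beta=1/2$. The exponent of $T^{-1}$ is $1/3$ in \cite{YZ}. It is $1/2$ for the pointwise bound of \cite{YP}, which \cite{YZ} set as the goal, and $r/(r+d)$ for the best possible use of $T$ independent pairs. Ours is $2r/(2r+d)$. On the other hand, the bounds of \cite{YZ} hold with high probability and for step sizes that do not depend on $T$, while ours are in expectation and use the horizon.

Finite buffers were analyzed by Wang et al.\ \cite{Wang} and Kar et al.\ \cite{Kar}. For convex Lipschitz losses the latter obtain an excess risk of order $B^{-1/2}+T^{-1/2}$. Yang et al.\ \cite{Yang} showed that $B=1$ already gives the optimal order $T^{-1/2}$ for that class, and \cite{AMG} studies kernelized methods with limited memory. Likewise, $O(T)$ sampled pairs preserve the rate $T^{-1/2}$ of batch risk minimization \cite{CCB}. These results agree with the case $\alpha_1=\alpha_2=1$ of Theorem \ref{thm:rates}(a), in which $B$ plays no role. The value of the buffer appears only when capacity is taken into account.

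In the batch setting, the closest work is that of Graham, Niu and Powell \cite{GNP}, and the halving of the dimension is their discovery. For dyadic data of the form \eqref{eq:model} with all pairs observed, they showed that the pointwise and uniform minimax rates over H\"older classes involve $d$ in place of $2d$, and are attained by a Nadaraya--Watson estimator. Our lower bound in terms of $T$ uses their reduction to additive targets. Hoeffding's decomposition was used to obtain fast rates for ranking in \cite{CLV}. Zhou et al.\ \cite{ZHFWZ} control its two parts by separate covering numbers, and obtain the $d$-dimensional rate for targets $g(x)-g(x')$ by empirical risk minimization over structured networks. Related effects are the root-$T$ estimation of densities of functions of pairs \cite{Frees} and the transition from sparse to dense sampling for functional data \cite{CY}. What we add is a capacity measure that captures the gain for an arbitrary kernel, a proof that unregularized online gradient descent realizes it, and the sharp dependence on the buffer.

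We turn to the method. Capacity-dependent rates for pointwise stochastic gradient descent are proved in \cite{DB,LR}, and the benefit of rapidly decaying final steps is known from \cite{Ge}. Expansions around a linear recursion with deterministic coefficients go back to \cite{AMP}. Such arguments use conditionally unbiased gradients. As stressed in \cite{YZ}, OPERA lacks this property, because $f_t$ depends on the buffer. Replacing $f_t$ by an iterate that predates the buffer, as in \cite{Yang}, costs a term of order $B\gga_t$. This is not small at the critical buffer size in Theorem \ref{thm:sob}. We instead regard the whole trajectory as the solution of one random linear system. We factor its deterministic part by the dyadic decomposition of a triangular matrix, familiar from the Rademacher--Menshov inequality (see \cite{KP}), and place the random part between the factors, as in Kato's perturbation theory \cite{Kato}. The resulting operator is a weighted U-statistic, to which Hoeffding's splitting into independent sums \cite{Hoeffding} applies.

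\section{Error Decomposition and Technical Estimates}

In this section $C$ denotes absolute constants, and the step sizes are arbitrary, not all zero, subject to
\begin{equation}\label{eq:small}
\gk^2\gga\le c_0\ell^{-8},\qquad\text{where }\gga=\max_t\gga_t,\quad \ell=\lceil\log_2T\rceil.
\end{equation}
The absolute constant $c_0\le1/2$ is fixed in Lemma \ref{lem:event}. We set $\gga_t=0$ outside $2\le t\le T$, and sums over $t$ run over this range. Define
\[
\go_j^t=\prod_{i=j}^t(I-\gga_iL),\qquad
\frac1\gl=\sum_t\gga_t,\qquad
\frac1{\gl_t}=\frac1{\gk^2}+\sum_{i>t}\gga_i,\qquad
q=\max_t\gga_t\gl_t.
\]
Empty products equal $I$. Note that $\gk^2/\gl\le T-1$.

Let $p_2=0$ and $p_{t+1}=p_t+\gga_tS^*e_t$, where $e_t=f^*-Sp_t$. This is gradient descent on the true risk, and $e_t=\prod_{i<t}(I-\gga_iL_K)f^*$. Put $\epsilon_{tj}=Y_{tj}-f^*(x_t,x_j)$ and
\begin{align*}
\widehat L_t&=\frac1{b_t}\sum_{j\in\cB_t}K_{tj}\otimes K_{tj},&
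\Delta_t&=\gga_t(L-\widehat L_t),\\
\nu_t&=\frac1{b_t}\sum_{j\in\cB_t}\epsilon_{tj}K_{tj},&
\eta_t&=\frac1{b_t}\sum_{j\in\cB_t}e_t(x_t,x_j)K_{tj}-S^*e_t.
\end{align*}
By \eqref{eq:alg}, the difference $w_t=f_t-p_t$ satisfies $w_{t+1}=(I-\gga_tL)w_t+\Delta_tw_t+\gga_t(\nu_t+\eta_t)$. Hence
\begin{equation}\label{eq:duhamel}
w_t=\sum_{j=2}^{t-1}\go_{j+1}^{t-1}\bigl(\Delta_jw_j+\gga_j(\nu_j+\eta_j)\bigr),\qquad 2\le t\le T+1.
\end{equation}
The difficulty is that $\Delta_j$ and $w_j$ are dependent. The following factorization lets us solve \eqref{eq:duhamel} for all $t$ at once.

\begin{lemma}\label{lem:factor}
There are a separable Hilbert space $\mathcal G$ and deterministic operators $U_t,V_t:\mathcal G\to\HK$, $1\le t\le T$, such that $U_tV_j^*=\go_{j+1}^{t-1}$ for $j<t$, $U_tV_j^*=0$ for $j\ge t$, and
\[
\|U_t\|^2,\ \|V_t\|^2\le\ell,\qquad
\sum_t\gga_tU_t^*LU_t\preceq\ell I,\qquad
\sum_t\gga_tV_t^*LV_t\preceq\ell I.
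\]
\end{lemma}

\begin{proof}
Consider the dyadic subintervals $J$ of $\{1,\dots,2^\ell\}$ with at least two elements. Let $J^-$ and $J^+$ be the left and right halves of $J$, and let $m_J=\max J^-$. Let $\mathcal G$ be the direct sum of one copy of $\HK$ for each $J$. For $a=(a_J)\in\mathcal G$, put
\[
U_ta=\sum_{J:\,t\in J^+}\go_{m_J+1}^{t-1}a_J,\qquad
V_ta=\sum_{J:\,t\in J^-}\go_{t+1}^{m_J}a_J.
\]
If $j<t$, exactly one $J$ has $j\in J^-$ and $t\in J^+$, and otherwise there is none. This gives the formula for $U_tV_j^*$. Each $t$ lies in $\ell$ intervals and $0\preceq\go_j^t\preceq I$, which gives the norm bounds. Next,
\[
\gga_tL(\go_{m+1}^{t-1})^2\preceq\gga_tL\go_{m+1}^{t-1}=\go_{m+1}^{t-1}-\go_{m+1}^t,
\]
and the sum of the right side over $t>m$ is at most $I$. By the Cauchy--Schwarz inequality,
\[
\sum_t\gga_t\|L^{1/2}U_ta\|_K^2\le\ell\sum_J\sum_{t\in J^+}\gga_t\|L^{1/2}\go_{m_J+1}^{t-1}a_J\|_K^2\le\ell\|a\|^2.
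\]
For $V_t$ we use $\gga_tL\go_{t+1}^m=\go_{t+1}^m-\go_t^m$ in the same way.
\end{proof}

Fix a spectral projection $P$ of $L$. It will be the identity except in the proof of Theorem \ref{thm:nec}. Define
\[
Q_t=PL^{1/2}\go_{t+1}^T,\qquad D=\sum_tV_t^*\Delta_tU_t,\qquad Z=\sum_tQ_t\Delta_tU_t.
\]
By \eqref{eq:duhamel} and Lemma \ref{lem:factor}, we have $w_t=U_ta$ for $2\le t\le T$, where
\[
a=\sum_tV_t^*\bigl(\Delta_tw_t+\gga_t(\nu_t+\eta_t)\bigr)=Da+\sum_t\gga_tV_t^*(\nu_t+\eta_t).
\]
When $\|D\|<1$, we solve for $a$ and substitute into \eqref{eq:duhamel} with $t=T+1$. This gives the error decomposition
\begin{equation}\label{eq:decomp}
PL^{1/2}w_{T+1}=\Phi^\nu+R^\nu+\Phi^\eta+R^\eta,
\end{equation}
where, for $\zeta=\nu$ or $\zeta=\eta$,
\[
\Phi^\zeta=\sum_t\gga_tQ_t\zeta_t,\qquad R^\zeta=Z(I-D)^{-1}\sum_t\gga_tV_t^*\zeta_t.
\]
The random iterates no longer appear on the right side of \eqref{eq:decomp}. Recall that $\|L^{1/2}f\|_K=\|f\|_\rho$ for $f\in\HK$.

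We shall bound these terms by means of
\begin{gather*}
n_{1,t}=\int_\X\|Q_tL_xQ_t\|\,d\rho_\X(x),\qquad n_{2,t}=\Tr(Q_tLQ_t),\\
\cV=\sum_t\gga_t^2\Bigl(n_{1,t}+\frac{n_{2,t}}{b_t}\Bigr).
\end{gather*}
For $0\le\mu\le\gk^2$ we have $\mu\prod_{i>t}(1-\gga_i\mu)\le\mu/(1+\mu\sum_{i>t}\gga_i)\le\gl_t$. Therefore $\|Q_t(L+\gl_t)^{1/2}\|^2\le2\gl_t^2$, and
\begin{equation}\label{eq:filter}
\|Q_t\|^2\le\|L\go_{t+1}^T\|\le\gl_t,\qquad n_{i,t}\le2\gl_t^2\cN_i(\gl_t)\quad(i=1,2).
\end{equation}

\subsection{Estimation of the sample error}

The first lemma is a variant of \cite[Lemma 1]{YZ}.

\begin{lemma}\label{lem:norm}
We have $\|f_{T+1}\|_K^2\le\sum_t\gga_tb_t^{-1}\sum_{j\in\cB_t}Y_{tj}^2$.
\end{lemma}

\begin{proof}
Write $a_j=f_t(x_t,x_j)$. Expanding \eqref{eq:alg} and using $\gga_t\gk^2\le1$, we obtain
\[
\|f_{t+1}\|_K^2-\|f_t\|_K^2\le\frac{\gga_t}{b_t}\sum_{j\in\cB_t}\bigl((a_j-Y_{tj})^2-2a_j(a_j-Y_{tj})\bigr)=\frac{\gga_t}{b_t}\sum_{j\in\cB_t}(Y_{tj}^2-a_j^2).
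\]
Now sum over $t$.
\end{proof}

\begin{lemma}\label{lem:ustat}
Let $\phi_t(z,z',u)$ be bounded measurable functions with values in a separable Hilbert space. For independent $z,z'\sim\rho$ and uniform $u$, put
\[
\sigma_t^2=\E\|\phi_t\|^2,\qquad \tilde\sigma_t^2=\E\|\E[\phi_t\mid z]\|^2+\E\|\E[\phi_t\mid z']\|^2.
\]
Then $\Phi=\sum_tb_t^{-1}\sum_{j\in\cB_t}(\phi_t(z_t,z_j,u_{tj})-\E\phi_t)$ satisfies
\[
\E\|\Phi\|^2\le\sum_t\Bigl(10\tilde\sigma_t^2+\frac{\sigma_t^2}{b_t}\Bigr)\le21\sum_t\sigma_t^2.
\]
If $\E\phi_t=0$ for all $t$, then also $\E\|\Phi\|^2\ge\sum_t(\sigma_t^2-\tilde\sigma_t^2)/b_t$.
\end{lemma}

\begin{proof}
Use Hoeffding's decomposition $\phi_t-\E\phi_t=a_t(z)+a_t'(z')+c_t(z,z',u)$, in which $a_t$ and $a'_t$ are centered and $\E[c_t\mid z]=\E[c_t\mid z']=0$. Distinct pairs share at most one example. Hence the terms $c_t(z_t,z_j,u_{tj})$ are orthogonal to each other and to all functions of a single example. They contribute $\sum_t\E\|c_t\|^2/b_t$ to $\E\|\Phi\|^2$. Here $\E\|c_t\|^2\le\sigma_t^2$, and $\E\|c_t\|^2=\sigma_t^2-\tilde\sigma_t^2$ when $\E\phi_t=0$. This proves the lower bound.

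The remaining part of $\Phi$ is $\sum_ta_t(z_t)+\sum_j\sum_{t:\,j\in\cB_t}a'_t(z_j)/b_t$. We have $1/b_t\le1/B+1/(t-1)$. On square summable sequences, a moving average has norm at most $1$, and the map $(\xi_t)\mapsto(\sum_{t>j}\xi_t/(t-1))_j$ has norm at most $2$ by Hardy's inequality. Writing $\|\cdot\|_2$ for the root mean square norm, we get
\[
\sum_j\Bigl(\sum_{t:\,j\in\cB_t}\frac{\|a'_t\|_2}{b_t}\Bigr)^2\le9\sum_t\|a'_t\|_2^2.
\]
By independence of the examples, the second moment of the remaining part is at most
\[
\Bigl(\bigl(\textstyle\sum_t\|a_t\|_2^2\bigr)^{1/2}+3\bigl(\sum_t\|a'_t\|_2^2\bigr)^{1/2}\Bigr)^2\le10\sum_t\tilde\sigma_t^2.
\]
Finally, $\tilde\sigma_t^2\le2\sigma_t^2$ by Jensen's inequality.
\end{proof}

The operator norm in $\cN_1$ enters through the following observation. If $|\chi|\le A$ and $g$ is a unit vector of $\HK$, then
\[
\Bigl\langle g,\,Q_t\int\chi(x')K_{(x,x')}d\rho_\X(x')\Bigr\rangle_K^2\le A^2\int(Q_tg)(x,x')^2d\rho_\X(x')\le2A^2\|Q_tL_xQ_t\|.
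\]
The same holds with $K_{(x',x)}$ in place of $K_{(x,x')}$. Consequently, if $\phi_t=\gga_t\chi_t(z,z',u)Q_tK_{(x,x')}$ with $|\chi_t|\le A$, then
\begin{equation}\label{eq:moments}
\tilde\sigma_t^2\le4A^2\gga_t^2n_{1,t},\qquad\sigma_t^2\le A^2\gga_t^2n_{2,t},\qquad\E\|\Phi\|_K^2\le40A^2\cV.
\end{equation}

We also need the intrinsic dimension form of the matrix Bernstein inequality.

\begin{lemma}\label{lem:bern}
Let $X_i$ be finitely many independent centered random Hilbert--Schmidt operators between two separable Hilbert spaces. Suppose that $\|X_i\|\le R$, that $\|\sum_i\E X_iX_i^*\|$ and $\|\sum_i\E X_i^*X_i\|$ are at most $v>0$, and that $\sum_i\E\|X_i\|_{HS}^2\le w$. Then, for $\vartheta\ge1$,
\[
\PP\Bigl(\Bigl\|\sum_iX_i\Bigr\|>2\sqrt{v\vartheta}+2R\vartheta\Bigr)\le4(1+2w/v)e^{-\vartheta}.
\]
\end{lemma}

For matrices this follows from \cite[Theorem 7.3.1]{Tropp}. One raises the top eigenvalue of one variance matrix to $v$, after which the intrinsic dimension is at most $1+2w/v$. The general case follows by compressing to increasing finite-dimensional subspaces, which preserves the hypotheses.

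\begin{lemma}\label{lem:event}
If $c_0$ is small enough, there is an event $\Omega$, determined by $x_1,\dots,x_T$ and of probability at least $1-T^{-4}$, on which
\[
\|D\|\le\frac1{2\ell},\qquad\Bigl\|\sum_tV_t^*\Delta_tV_t\Bigr\|\le\frac1{2\ell},\qquad\|Z\|^2\le C\gk^2\ell^5q.
\]
Moreover, $\E\|Z\|_{HS}^2\le C\gk^2\ell\,\cV$.
\end{lemma}

\begin{proof}
Each of the three operators has the form $\sum_tA_t^*\Delta_tA'_t$ with deterministic $A_t,A'_t$. Let $v$ be an upper bound for the three numbers
\begin{gather*}
\gk^2\Bigl\|\sum_t\gga_t^2\|A'_t\|^2A_t^*LA_t\Bigr\|,\qquad
\gk^2\Bigl\|\sum_t\gga_t^2\|A_t\|^2(A'_t)^*LA'_t\Bigr\|,\\
\gk^4\max_t\gga_t^2\|A_t\|^2\|A'_t\|^2.
\end{gather*}
Sorting the pairs by their lag $i=t-j$ gives
\[
\sum_tA_t^*\Delta_tA'_t=\sum_{i=1}^B\frac1i\sum_{t>i}X_{t,i},\qquad
X_{t,i}=\frac i{b_t}\gga_tA_t^*(L-K_{t,t-i}\otimes K_{t,t-i})A'_t,
\]
where $i/b_t\le1$. For fixed $i$, split the inner sum according to the parity of $\lfloor t/i\rfloor$. Within each part the pairs $\{t,t-i\}$ are disjoint, so the $X_{t,i}$ are independent and centered. They satisfy $\|X_{t,i}\|\le2\sqrt v$, $\E\|X_{t,i}\|_{HS}^2\le v$ and
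\[
\E X_{t,i}X_{t,i}^*\preceq\gk^2\gga_t^2\|A'_t\|^2A_t^*LA_t,\qquad
\E X_{t,i}^*X_{t,i}\preceq\gk^2\gga_t^2\|A_t\|^2(A'_t)^*LA'_t.
\]
Apply Lemma \ref{lem:bern} with $w=Tv$ and $\vartheta=12\log T$ to each of the at most $2T$ parts. Since $\sum_{i\le B}1/i\le1+\log T$, we obtain
\[
\Bigl\|\sum_tA_t^*\Delta_tA'_t\Bigr\|\le C\ell^2\sqrt v
\]
outside an event of probability $24T^{-10}\le T^{-4}/3$.

For the first two operators, Lemma \ref{lem:factor} allows $v=\gk^2\gga\ell^2$. The bound is then at most $C\sqrt{c_0}/\ell$, and we fix $c_0$ so that this is at most $1/(2\ell)$. For $Z$, \eqref{eq:filter} gives $\gga_t\|Q_t\|^2\le q$ and
\[
\sum_t\gga_t^2Q_tLQ_t\preceq q\sum_t\gga_tL\go_{t+1}^T\preceq qI.
\]
So we may take $v=\gk^2\ell q$.

For the last assertion, apply Lemma \ref{lem:ustat} in the space of Hilbert--Schmidt operators to $\phi_t=\gga_tQ_t(K_{(x,x')}\otimes K_{(x,x')})U_t$. Clearly $\sigma_t^2\le\gk^2\ell\gga_t^2n_{2,t}$. Also $\E[\phi_t\mid z]=\gga_tQ_tL'_xU_t$, where $L'_x=\int K_{(x,x')}\otimes K_{(x,x')}d\rho_\X(x')$ satisfies $L'_x\preceq2L_x$ and $\Tr L'_x\le\gk^2$. Hence
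\[
\|Q_tL'_xU_t\|_{HS}^2\le\|Q_t(L'_x)^{1/2}\|^2\,\|(L'_x)^{1/2}U_t\|_{HS}^2\le2\gk^2\ell\,\|Q_tL_xQ_t\|.
\]
The same argument applies to $\E[\phi_t\mid z']$, so $\tilde\sigma_t^2\le4\gk^2\ell\gga_t^2n_{1,t}$.
\end{proof}

We can now estimate the two noise terms in \eqref{eq:decomp}. By \eqref{eq:small}, the bound for the remainder is of smaller order than the bound for the linear term, for every buffer size.

\begin{theorem}\label{thm:noise}
Under \eqref{eq:small},
\[
\E\|\Phi^\nu\|_K^2\le CM^2\cV,\qquad\E\bigl[\|R^\nu\|_K^2\one_\Omega\bigr]\le C\gk^2\gga\ell^3M^2\cV.
\]
\end{theorem}

\begin{proof}
The first bound is \eqref{eq:moments} with $A=2M$. For the second, condition on $\mathbf x=(x_1,\dots,x_T)$, which fixes $Z$, $D$ and $\Omega$. The $\epsilon_{tj}$ are then centered and have variance at most $M^2$, and those belonging to disjoint pairs are independent.

Give the pair $\pi=\{t,j\}$, $j\in\cB_t$, the weight $\varpi_\pi=1/b_t$. Since $b_t\ge t-j$, the pairs containing a given index have total weight at most $1+\sum_{i\le B}1/i\le C\ell$. For real numbers $c_\pi$, the inequality $2|c_\pi c_{\pi'}|\le c_\pi^2+c_{\pi'}^2$ therefore gives
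\[
\E\Bigl[\Bigl(\sum_\pi\varpi_\pi c_\pi\epsilon_\pi\Bigr)^2\Bigm|\mathbf x\Bigr]\le M^2\sum_{\pi\cap\pi'\ne\emptyset}\varpi_\pi\varpi_{\pi'}|c_\pi c_{\pi'}|\le C\ell M^2\sum_\pi\varpi_\pi c_\pi^2.
\]
Let $\xi=\sum_t\gga_tV_t^*\nu_t$ and $a\in\mathcal G$, and take $c_\pi=\gga_t(V_ta)(x_t,x_j)$. On $\Omega$, Lemmas \ref{lem:factor} and \ref{lem:event} yield
\[
\E[\langle a,\xi\rangle^2\mid\mathbf x]\le C\ell M^2\gga\sum_t\langle V_ta,(\gga_tL-\Delta_t)V_ta\rangle_K\le C\ell^2M^2\gga\|a\|^2.
\]
Thus the conditional covariance operator of $\xi$ has norm at most $C\ell^2M^2\gga$. Since $\|(I-D)^{-1}\|\le2$ on $\Omega$, we have there
\[
\E[\|R^\nu\|_K^2\mid\mathbf x]\le C\ell^2M^2\gga\,\|Z(I-D)^{-1}\|_{HS}^2\le C\ell^2M^2\gga\,\|Z\|_{HS}^2.
\]
The last assertion of Lemma \ref{lem:event} finishes the proof.
\end{proof}

\subsection{Estimates involving the approximation error}

The two remaining terms of \eqref{eq:decomp} are driven by the deterministic residuals $e_t$.

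\begin{lemma}\label{lem:approx}
Under \eqref{eq:small}, we have $\|e_{T+1}\|_\rho^2\le\|e^{-L_K/\gl}f^*\|_\rho^2\le\cA(\gl)$ and
\[
\sum_t\gga_t\|e_t\|_\rho^2\le\frac{2\cA(\gl)}\gl,\qquad\sum_t\gga_t\gl_t\|e_t\|_\rho^2\le C\ell\cA(\gl).
\]
\end{lemma}

\begin{proof}
Minimizing the quadratic functional gives $\cA(\gl)=\langle f^*,\gl(L_K+\gl)^{-1}f^*\rangle_\rho$. The first two claims follow by spectral calculus from $1-\gga_t\mu\le e^{-\gga_t\mu}$, $e^{-\mu/\gl}\le\gl/(\mu+\gl)$ and
\[
\sum_t\gga_t\prod_{i<t}(1-\gga_i\mu)^2\le\min\Bigl\{\frac1\gl,\frac1\mu\Bigr\}\le\frac2{\mu+\gl}.
\]
In the last sum of the lemma, the terms with $\gl_t\le2\gl$ thus contribute at most $4\cA(\gl)$. If $\gl_t>2\gl$, then $\sum_{i\ge t}\gga_i\le1/\gl_t<1/(2\gl)$. Hence $\sum_{i<t}\gga_i>1/(2\gl)$ and $\|e_t\|_\rho^2\le\langle f^*,e^{-L_K/\gl}f^*\rangle_\rho\le\cA(\gl)$. It remains to note that
\[
\sum_t\gga_t\gl_t\le2\int_0^{1/\gl}\frac{du}{\gk^{-2}+u}\le2\log T.\qedhere
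\]
\end{proof}

\begin{theorem}\label{thm:signal}
Under \eqref{eq:small}, the quantity $\mathcal S=\E\|\Phi^\eta\|_K^2+\E[\|R^\eta\|_K^2\one_\Omega]$ satisfies
\[
\mathcal S\le C\bigl(1+\gk^2q/\gl\bigr)\cA(\gl).
\]
If $f^*\in\HK$, then also $\mathcal S\le C\gk^2\|f^*\|_K^2\cV$.
\end{theorem}

\begin{proof}
Let $\xi=\sum_t\gga_tV_t^*\eta_t$. By the second upper bound of Lemma \ref{lem:ustat}, \eqref{eq:filter} and Lemma \ref{lem:approx},
\begin{align*}
\E\|\Phi^\eta\|_K^2&\le21\gk^2\sum_t\gga_t^2\gl_t\|e_t\|_\rho^2\le C\gk^2\gga\ell\cA(\gl),\\
\E\|\xi\|^2&\le21\gk^2\ell\sum_t\gga_t^2\|e_t\|_\rho^2\le C\gk^2\gga\ell\cA(\gl)/\gl.
\end{align*}
On $\Omega$ we have $\|R^\eta\|_K^2\le4\|Z\|^2\|\xi\|^2\le C\gk^2\ell^5q\|\xi\|^2$. Together with \eqref{eq:small}, this proves the first claim.

If $f^*\in\HK$, then $e_t=\go_2^{t-1}f^*=U_tV_1^*f^*$. In particular $|e_t|\le\gk\|f^*\|_K$, and \eqref{eq:moments} bounds $\E\|\Phi^\eta\|_K^2$ as required. Moreover $\gga_t\eta_t=-\Delta_te_t$, so $\xi=-DV_1^*f^*$, and $\|\xi\|^2\le\|f^*\|_K^2/\ell$ on $\Omega$. Therefore
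\[
\E[\|R^\eta\|_K^2\one_\Omega]\le4\ell^{-1}\|f^*\|_K^2\,\E\|Z\|_{HS}^2\le C\gk^2\|f^*\|_K^2\cV.\qedhere
\]
\end{proof}

\section{Proofs of the Main Results}

We need two more lemmas, whose proofs are in the Appendix. The first concerns the step sizes.

\begin{lemma}\label{lem:steps}
Let $\gga_t$ be given by \eqref{eq:steps} with $\gl\ge8\gk^2/(T-1)$. Then
\begin{gather*}
\gga\le\frac8{\gl(T-1)},\qquad q\le\frac{2(2+\log T)^2}{T-1},\\
\sum_t\gga_t^2\gl_t^2\Bigl(\cN_1(\gl_t)+\frac{\cN_2(\gl_t)}{b_t}\Bigr)\le\frac2{T-1}\Bigl(\overline\cN_1(\gl)+\frac{\overline\cN_2(\gl)}B\Bigr).
\end{gather*}
\end{lemma}

The second is Assouad's method \cite{Tsybakov} for sequentially chosen design points. Fix a dimension $p$, numbers $r>0$ and $0<a\le1/4$, and a nonzero $\psi\in C_c^\infty((0,1)^p)$ with $|\psi|\le1$ and $\int\psi=0$. For an integer $m\ge1$ and signs $\theta_k$, define
\begin{equation}\label{eq:bumps}
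g_\theta(\xi)=am^{-r}\sum_{k\in\{0,\dots,m-1\}^p}\theta_k\psi(m\xi-k),\qquad\xi\in[0,1]^p.
\end{equation}
The Sobolev norm of $g_\theta$ of integer order $j$ is at most $C_jam^{j-r}$. By interpolation, its $H^r$ norm is at most $Ca$, with $C$ independent of $m$ and $\theta$. The same is true of its periodic $H^r$ norm and of the $H^r$ norm of $g_\theta(\xi)-g_\theta(\xi')$. We always take the constant $a$ small enough for the resulting models to lie in the class under discussion.

\begin{lemma}\label{lem:assouad}
Let $m=\lceil n^{1/(2r+p)}\rceil$. Suppose that an estimator $\hat g$ receives side information whose law does not depend on $\theta$, and then sequentially selects at most $n$ points $\xi_i$. At each point it observes a random sign whose conditional mean, given the past, is $g_\theta(\xi_i)$. Then
\[
\max_\theta\E_\theta\|\hat g-g_\theta\|_{L^2}^2\ge cn^{-2r/(2r+p)},
\]
where $c>0$ depends only on $a$, $r$ and $\psi$.
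\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:general}]
If the constant in the condition on $\gl$ is large enough, Lemma \ref{lem:steps} gives \eqref{eq:small} and $\gk^2q/\gl\le1$. Take $P=I$. By \eqref{eq:filter} and Lemma \ref{lem:steps}, $\cV\le C\mathcal W$. On $\Omega$, the decomposition \eqref{eq:decomp} gives
\[
\|f_{T+1}-f^*\|_\rho\le\|e_{T+1}\|_\rho+\|\Phi^\nu\|_K+\|R^\nu\|_K+\|\Phi^\eta\|_K+\|R^\eta\|_K.
\]
By Lemma \ref{lem:approx} and Theorems \ref{thm:noise} and \ref{thm:signal}, the expected squared error on $\Omega$ obeys \eqref{eq:main1}, and it obeys \eqref{eq:main2} when $f^*\in\HK$. By Lemma \ref{lem:norm}, we always have $\|f_{T+1}\|_\rho^2\le\gk^2M^2/\gl\le M^2T$. So the complement of $\Omega$ contributes at most $4M^2T^{-3}$.
\end{proof}

From now on, constants may depend on the parameters that are fixed in each statement, but not on $T$, $B$ or the step sizes.

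\begin{proof}[Proof of Theorem \ref{thm:rates}]
(a) Since $\gl\ge T^{-1/(2\beta+\alpha_1)}$ and $2\beta+\alpha_1>1$, Theorem \ref{thm:general} applies for large $T$. By \eqref{eq:cap} and the choice of $\gl$, we have $\mathcal W\le C\gl^{2\beta}$. If $\beta\le1/2$, then $\cA(\gl)\le\sup_{\mu\ge0}\gl\mu^{2\beta}/(\mu+\gl)\le\gl^{2\beta}$, and we use \eqref{eq:main1}. If $\beta>1/2$, then $f^*$ has a version in $\HK$ with $\|f^*\|_K\le\gk^{2\beta-1}$, and $\|e^{-L_K/\gl}f^*\|_\rho\le(\beta\gl)^\beta$. In this case we use \eqref{eq:main2}.

(b) Let $\varphi_k(x)=\sqrt2\cos(2\pi kx)$ for $k>0$ and $\varphi_k(x)=\sqrt2\sin(2\pi kx)$ for $k<0$. The functions
\[
\frac{\varphi_k(x)-\varphi_k(x')}{\sqrt2}\qquad\text{and}\qquad\varphi_k(x-x'),\qquad k\in\mathbb Z\setminus\{0\},
\]
form a uniformly bounded orthonormal system in $L^2_\rho$. Let $K$ have these eigenfunctions, with eigenvalues $|k|^{-1/\alpha_1}$ and $|k|^{-1/\alpha_2}$ respectively. Its series converges uniformly, so $K$ is a Mercer kernel.

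Because $\cN_i(\gl)\le\gk^2/\gl$, it suffices to check \eqref{eq:cap} for $\gl\le1$. The bound on $\cN_2$ follows from $\sum_k(1+\gl|k|^{1/\alpha})^{-1}\le C\gl^{-\alpha}$. Every $f\in\HK$ has the form $g(x)-g(x')+\tilde g(x-x')$, where $g=\sum_kc_k\varphi_k/\sqrt2$ and $\|f\|_\rho^2=2\|g\|_{L^2}^2+\|\tilde g\|_{L^2}^2$. The numerator in \eqref{eq:slice} is thus at most $3g(x)^2+3\|f\|_\rho^2$. Moreover,
\[
g(x)^2\le\sum_k\frac1{1+\gl|k|^{1/\alpha_1}}\sum_k(1+\gl|k|^{1/\alpha_1})c_k^2\le C\gl^{-\alpha_1}\bigl(\|f\|_\rho^2+\gl\|f\|_K^2\bigr).
\]
This proves the bound on $\cN_1$.

For the first term of the lower bound, use \eqref{eq:bumps} with $p=1$ and $r=\beta/\alpha_1$. Let $y$ be a sign with conditional mean $g_\theta(x)$, and let $F=y-y'$. Then $f^*=g_\theta(x)-g_\theta(x')$, which satisfies \eqref{eq:source} by the bound on the periodic $H^r$ norm. All responses are functions of $z_1,\dots,z_T$. Since $\int g_\theta=0$, the estimator $\hat g(x)=\int\hat f(x,x')dx'$ satisfies $\|\hat g-g_\theta\|_{L^2}\le\|\hat f-f^*\|_\rho$. Lemma \ref{lem:assouad} with $n=T$ gives the bound $cT^{-2\beta/(2\beta+\alpha_1)}$.

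For the second term, take $p=1$ and $r=\beta/\alpha_2$, and extend functions periodically. Let $y=0$, and let $F$ be a sign with conditional mean $f^*=g_\theta(x-x')$, generated from $u$. Again \eqref{eq:source} holds. The examples are now side information, and each newly requested response is a fresh sign at the point $x_t-x_j$ modulo $1$. The estimator $\hat g(\xi)=\int\hat f(x'+\xi,x')dx'$ satisfies $\|\hat g-g_\theta\|_{L^2}\le\|\hat f-f^*\|_\rho$. Lemma \ref{lem:assouad} with $n=BT$ completes the proof.
\end{proof}

We turn to Sobolev kernels, and use three classical facts \cite{ET,Stein}. The spaces $H^a(\X^2)$, $a\ge0$, form an interpolation scale. There is one linear extension operator that is bounded from $H^a(\X^2)$ to $H^a(\R^{2d})$ for all $a\ge0$. The singular values of the embedding $H^s(\X^2)\to L^2(\X^2)$ are of exact order $k^{-s/(2d)}$, so that the eigenvalues of $L$ satisfy
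\begin{equation}\label{eq:weyl}
ck^{-s/d}\le\mu_k\le Ck^{-s/d},\qquad k\ge1.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:sob}]
The bound on $\cN_2$ follows from \eqref{eq:weyl}. For $f\in\HK$, let $\mathcal Ff(\xi,\xi')$ be the Fourier transform of its extension. By Plancherel's theorem in $x'$ and the Cauchy--Schwarz inequality in $\xi$, for every $x\in\X$,
\begin{align*}
\int_\X f(x,x')^2dx'&\le C\int_{\R^d}\Bigl(\int_{\R^d}|\mathcal Ff(\xi,\xi')|\,d\xi\Bigr)^2d\xi'\\
&\le C\int_{\R^d}\frac{d\xi}{1+\gl|\xi|^{2s}}\iint(1+\gl|\xi|^{2s})|\mathcal Ff|^2\,d\xi\,d\xi'\\
&\le C\gl^{-d/(2s)}\bigl(\|f\|_\rho^2+\gl\|f\|_K^2\bigr).
\end{align*}
The other slice is treated in the same way, and \eqref{eq:slice} gives the bound on $\cN_1$.

Finally, extend $f^*$ and discard the frequencies of modulus greater than $\gl^{-1/(2s)}$. The restriction $f$ of the result to $\X^2$ satisfies $\|f-f^*\|_\rho^2\le C\gl^{r/s}\|f^*\|_{H^r}^2$ and $\|f\|_K^2\le C\gl^{r/s-1}\|f^*\|_{H^r}^2$.
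\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sob}]
Write $\varepsilon_{T,B}=h^{2r}$, so that $\gl=h^{2s}$. We have $\gl\ge T^{-2s/(2r+d)}$ and $2s<2r+d$, so Theorem \ref{thm:general} applies for large $T$. With Proposition \ref{prop:sob} it gives
\[
\E\|f_{T+1}-f^*\|_\rho^2\le C\Bigl(h^{2r}+\frac1{Th^d}+\frac1{BTh^{2d}}+\frac1{T^2}\Bigr)\le Ch^{2r}.
\]
For the lower bound, repeat the first construction in the proof of Theorem \ref{thm:rates}(b), now with $p=d$ and the given $r$. Its models lie in $\cP_r^0$. Hence every procedure satisfies
\begin{equation}\label{eq:lowerT}
\sup_{\cP_r^0}\E\|\hat f-f^*\|_\rho^2\ge cT^{-2r/(2r+d)}.
\end{equation}
Next take $p=2d$ and $y=0$, and let $F$ be a sign with conditional mean $g_\theta(x,x')$, generated from $u$. These models lie in $\cP_r$, and Lemma \ref{lem:assouad} with $n=BT$ gives the bound $c(BT)^{-2r/(2r+2d)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nec}]
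For small $c$, the assumption on the steps implies \eqref{eq:small}. In view of \eqref{eq:lowerT}, we may assume that $B\le T^{d/(2r+d)}$. Then $h_*=(BT)^{-1/(2r+2d)}$ satisfies
\[
\varepsilon_{T,B}=h_*^{2r}=\frac1{BTh_*^{2d}}\ge\frac1T,\qquad B\le h_*^{-d}.
\]
We show that a small sum of step sizes leaves a large bias, and that a large sum produces a large variance.

\emph{Case 1: $\sum_t\gga_t\le h_*^{-2s}$.} Let $j=\lceil s\rceil$. Let $g$ be given by \eqref{eq:bumps} with $p=d$, all signs positive, and $\psi=\partial_1^j\psi_0$ for some $\psi_0\in C_c^\infty((0,1)^d)$. Take $y=g(x)$. Then $f^*=g(x)-g(x')$, and $\|f^*\|_\rho$ is a constant multiple of $m^{-r}$. Integration by parts gives $|\langle f,f^*\rangle_\rho|\le Cm^{-j}\|f^*\|_\rho\|f\|_{H^j}$. Interpolating with the Cauchy--Schwarz inequality in $L^2_\rho$, we obtain
\[
|\langle f,f^*\rangle_\rho|\le Cm^{-s}\|f^*\|_\rho\|f\|_K,\qquad f\in\HK.
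\]
By Lemma \ref{lem:norm}, $\E\|f_{T+1}\|_K^2\le h_*^{-2s}\|f^*\|_\rho^2$. If $m=\lceil C'/h_*\rceil$ with a large constant $C'$, it follows that $\E\langle f_{T+1},f^*\rangle_\rho\le\|f^*\|_\rho^2/2$. Hence
\[
\E\|f_{T+1}-f^*\|_\rho^2\ge\|f^*\|_\rho^2/4\ge ch_*^{2r}.
\]

\emph{Case 2: $\sum_t\gga_t=1/\gl=h^{-2s}$ with $h<h_*$.} Let $y$ be a uniform sign independent of $x$. Then $f^*=0$, $p_t=0$ and $\eta_t=0$. Let $P$ be the spectral projection of $L$ for the interval $[0,\gl]$. By \eqref{eq:decomp},
\[
\|f_{T+1}\|_\rho\ge\|\Phi^\nu+R^\nu\|_K\qquad\text{on }\Omega.
\]
Since $\|Q_t(L+\gl)^{1/2}\|^2\le2\gl^2$, Proposition \ref{prop:sob} gives
\[
n_{1,t}\le C\gl^2h^{-d},\qquad n_{2,t}\le C\gl^2h^{-2d}.
\]
In the other direction, $1-u\ge e^{-2u}$ for $0\le u\le1/2$, so \eqref{eq:weyl} gives
\[
n_{2,t}=\sum_{\mu_k\le\gl}\mu_k^2\prod_{i>t}(1-\gga_i\mu_k)^2\ge e^{-4}\sum_{\mu_k\le\gl}\mu_k^2\ge c\gl^2h^{-2d}.
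\]
Put $\Lambda=\gl^2h^{-2d}\sum_t\gga_t^2/b_t$. Since $b_t\le B\le h^{-d}$, we have $\cV\le C\Lambda$. By the Cauchy--Schwarz inequality, $\Lambda\ge h^{-2d}/(BT)\ge\varepsilon_{T,B}$.

Apply the lower bound of Lemma \ref{lem:ustat} to $\phi_t=\gga_t(y-y')Q_tK_{(x,x')}$. Here $\sigma_t^2=2\gga_t^2n_{2,t}$, and $\tilde\sigma_t^2\le16\gga_t^2n_{1,t}$ by \eqref{eq:moments}. As $h\le T^{-1/(2r+2d)}$, we get $\E\|\Phi^\nu\|_K^2\ge c\Lambda$ for large $T$. Also $\|\Phi^\nu\|_K\le2\gk^2/\gl\le2T$, so the complement of $\Omega$ contributes at most $4T^{-2}$ to this expectation. By Theorem \ref{thm:noise} and \eqref{eq:small},
\[
\E\|f_{T+1}\|_\rho^2\ge\tfrac12\E[\|\Phi^\nu\|_K^2\one_\Omega]-\E[\|R^\nu\|_K^2\one_\Omega]\ge\tfrac c2\Lambda-2T^{-2}-C\ell^{-5}\Lambda.
\]
Since $\Lambda\ge\varepsilon_{T,B}\ge1/T$, the right side is at least $c\,\varepsilon_{T,B}/4$ for large $T$.
\end{proof}

\section{Conclusion}

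Online pairwise least squares is governed by two effective dimensions. The marginal one is divided by the number of examples and the usual one by the number of pairs, so their ratio gives the useful size of the buffer. For Sobolev targets with $r>d/2$, the last iterate of OPERA is minimax optimal at every buffer size. A buffer of order $T^{d/(2r+d)}$ achieves, up to a constant, everything that is possible with all pairs.

Several questions remain. Our upper bounds need $2\beta+\alpha_1>1$, because the steps of a single pass sum to at most $T/\gk^2$. In particular, they do not cover Sobolev targets with $r\le d/2$. The steps \eqref{eq:steps} depend on the horizon and on the regularity of the target, and an adaptive choice of both $\gl$ and $B$ would be valuable. We have not proved Theorem \ref{thm:nec} for steps of constant order. Finally, the decomposition \eqref{eq:decomp} uses the linearity of the least-square gradient, and we do not know whether the same buffer sizes are optimal for the logistic or hinge loss.

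\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:steps}]
Put $n=T-1$, $I_t=((t-2)/n,(t-1)/n)$ and $k=k(v)=v^2/(1-v)$. Since $1/(1-v)=1+v+k$,
\[
k'(v)=\frac{v(2-v)}{(1-v)^2}\le2v(2+k)^2,\qquad\gga_t=\int_{I_t}k'(v)\tau(v)\,dv.
\]
The function $(2+k)^2e^{-k}$ decreases on $[0,\infty)$. Hence $\gga_t\le8/(\gl n)\le\gk^{-2}$. For $v\in I_t$ we then have $\tau(v)\le\sum_{i\ge t}\gga_i\le1/\gl_t$, so
\[
\gl_t\le\min\{\gk^2,1/\tau(v)\},\qquad\text{where }1/\tau(v)=\gl e^{k}.
\]
Using $\gk^2/\gl\le T$, we obtain
\[
\gga_t\gl_t\le\frac2n\sup_{k\ge0}(2+k)^2\min\{1,Te^{-k}\}=\frac2n(2+\log T)^2.
\]
Next, $\mu\mapsto\mu^2\cN_i(\mu)$ is nondecreasing, so $\tau(v)^2\gl_t^2\cN_i(\gl_t)\le\cN_i(\gl e^k)$ on $I_t$. The Cauchy--Schwarz inequality gives
\[
\gga_t^2\gl_t^2\cN_i(\gl_t)\le\frac1n\int_{I_t}k'(v)^2\cN_i(\gl e^k)\,dv\le\frac2n\int_{I_t}v(2+k)^2\cN_i(\gl e^k)\,k'(v)\,dv.
\]
On $I_t$ we have $v\le1$. We also have $v/b_t\le1/B$, because $v\le(t-1)/n$ and $B\le n$. Summing over $t$ and changing variables from $v$ to $k$ proves the last claim.
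\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:assouad}]
Put $\delta=am^{-r}$ and $\psi_k=\delta\psi(m\cdot-k)$. Let $\PP_\theta$ be the law of everything the estimator sees, including its own randomization. Let $\theta^k$ be $\theta$ with the $k$th sign reversed, and let $n_k$ be the number of selected points in the support of $\psi_k$.

For $0\le b\le1/2$, the Kullback--Leibler divergence between signs with means $b$ and $-b$ is $b\log\frac{1+b}{1-b}\le4b^2$. The selection rule does not depend on $\theta$, so the chain rule gives $\mathrm{KL}(\PP_\theta,\PP_{\theta^k})\le4\delta^2\E_\theta n_k$. Since $\sum_kn_k\le n$, the average of these divergences over $\theta$ and $k$ is at most $4\delta^2n/m^p\le1/4$. By the inequalities of Pinsker and Jensen, the average total variation distance between $\PP_\theta$ and $\PP_{\theta^k}$ is at most $1/2$.

Let $\hat\theta_k$ be the sign of $\langle\hat g,\psi_k\rangle$, with a fixed convention at zero. By the preceding bound, the average of $\PP_\theta(\hat\theta_k\ne\theta_k)$ over $\theta$ and $k$ is at least $1/4$. The $\psi_k$ are orthogonal, so Bessel's inequality gives
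\[
\|\hat g-g_\theta\|_{L^2}^2\ge\delta^2m^{-p}\|\psi\|_{L^2}^2\sum_k\one\{\hat\theta_k\ne\theta_k\}.
\]
The average risk is therefore at least $\delta^2\|\psi\|_{L^2}^2/4$. The lemma follows because $m\le2n^{1/(2r+p)}$.
\end{proof}

\end{document}
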